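\documentclass[twocolumn,amsmath,amssymb,nobibnotes,aps,prl]{revtex4-1}
\begin{document}
\title{Sharp Limits on Group Formation through Second-Order Indirect Reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask how much in-group favoritism can withstand evolution when reputations are private.
We treat large populations in which everyone observes every game without error, and allow any finite mixture of second-order norms with finitely many opinions.
It is proved that the known benefit-cost threshold for the two groups of the Kandori rule is a lower bound for every such population with the same favoritism, and that the two groups are invaded by Simple Standing exactly above this threshold.
The largest favoritism at which no rare mutant gains is determined for every benefit-cost ratio, together with norms that attain it.
Neutral stability against all these norms leaves no favoritism at all.
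\end{abstract}
\maketitle

People often pay a cost $c$ to give a stranger a benefit $b>c$.
Indirect reciprocity explains this by reputation: help is returned by those who saw it~\cite{Nowak-Sigmund}.
Many of the best studied norms are of second order, which means that an observer judges a donor from the action and from the reputation of the recipient~\cite{Kandori,Ohtsuki-Iwasa}.

Reputation can also confine help to a group.
This is usually studied with groups given in advance~\cite{Masuda,Nakamura-Masuda}.
Oishi, Shimada, and Ito found that the groups can instead be created by the norm~\cite{Oishi}.
Under the Kandori rule (KN), a donor is judged good after helping the good or refusing the bad, and bad otherwise.
If opinions are private and initially good with probability $p$, players who help only the good split into two exclusive groups, with shares $p$ and $q=1-p$.
These players resist mutants with other action rules when $b/c$ exceeds
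\begin{equation}
\left(\frac bc\right)^{*}=\frac12\left[\frac{1}{(2p-1)^2}+1\right].\label{eq:old}
\end{equation}
That work used two opinions and one common assessment rule, and it proposed the evolution of assessment rules as a further problem.

Later studies of stability have mostly included errors, which randomize opinions under KN and so remove the groups~\cite{Uchida-Sasaki}.
In that setting, Fujimoto and Ohtsuki compared the sixteen binary second-order rules and found that KN is never stable~\cite{Fujimoto-Ohtsuki}.
Murase and Hilbe expressed the stability of binary second-order norms against other action rules through the correlation of opinions.
They also showed that independent opinions make a cooperative norm at best neutrally stable~\cite{Murase-Hilbe}.
These results leave open whether, without errors, a richer norm or a mixture of norms could support more groups, or more stable groups, than KN.

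Here we answer this question for all deterministic second-order norms with finitely many opinions.
We find the exact maximum of in-group favoritism under each of three standard requirements of stability.

There are $N$ players.
In each round a donor and a different recipient are drawn uniformly, and the donor either helps ($C$) or refuses ($D$).
Refusal costs and gives nothing.
We write $\gamma=c/b\in(0,1)$.
A \emph{norm} consists of a finite set of opinions, an initial distribution on this set, an action rule, and an assessment rule.
The action rule maps the donor's opinion of the recipient to an action.
The assessment rule maps the action and an observer's opinion of the recipient to the observer's new opinion of the donor.
A \emph{population} is a mixture of finitely many norms with fixed shares.
Players draw their initial opinions of everyone, themselves included, independently.
All players observe every round, and there are no errors.

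Two binary norms besides KN will appear, both of which help only the good.
Scoring judges $C$ as good and $D$ as bad.
Simple Standing (SS) differs from it by judging refusal of a bad recipient as good.
They are rules 11 and 12 of Ref.~\cite{Oishi}.
All-D is the norm that never helps.

The opinion groups of Ref.~\cite{Oishi} extend to this setting.
Let each player initially be their own \emph{founder}, and let every donor inherit the founder of the recipient.
With probability one all players eventually have the same founder, since it suffices that everyone else donates in succession to one recipient.
The \emph{class} of a player is their norm together with their initial opinion of this founder.
Members of a class agree about everyone from then on.
A \emph{grouping} is any partition of the classes into finitely many groups, where a class may first be cut at random into smaller classes.
We let the number of rounds, and then $N$, tend to infinity.

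Let $w_i>0$ be the share of group $i$, and let $K_{ji}$ be the probability that a member of group $j$ helps a member of group $i$.
We measure \emph{favoritism} by
\begin{equation}
F=\sum_i w_iK_{ii}-\sum_{i,j}w_iw_jK_{ji}.
\end{equation}
This is the chance of being helped by one's own group minus the chance of being helped by a random player.
The two groups of KN have $F=2pq$.
Two or more groups are called \emph{camps} if $K_{ii}=1$ and $K_{ji}=0$ for all distinct $i,j$ among them.
Camps need not cover the population.

The \emph{gain} of a mutant norm is the mean payoff of its users minus that of the residents.
As in Ref.~\cite{Oishi}, a rare mutant is one whose effect on the residents is neglected.
A population is \emph{uninvadable} if no rare mutant has a positive gain.
It is \emph{neutrally stable}~\cite{Maynard-Smith} if the gain of each mutant is nonpositive whenever its share $\epsilon>0$ is small enough.
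Mutants range over all norms defined above.
We prove the following four statements, for all populations and all groupings in this model.

(I) \emph{If a rare All-D mutant has no positive gain, then $F\le(b-c)/(2b-c)$. Equivalently, $F<1/2$ and}
\begin{equation}
\frac bc\ \ge\ \frac12\left[\frac{1}{1-2F}+1\right].\label{eq:lower}
\end{equation}
At $F=2pq$ the right side is Eq.~(\ref{eq:old}).
Thus KN is optimal, and no number of opinions, norms, or groups can lower its threshold.

(II) \emph{There are at most two camps.
If they cover the population, with shares $p$ and $q$, the gains of rare All-D and SS mutants are}
\begin{equation}
\begin{split}
g_{\text{All-D}}&=c(p^2+q^2)-b(p-q)^2,\\
g_{\text{SS}}&=-\frac{pq}{1-pq}\,g_{\text{All-D}}.
\end{split}\label{eq:SS}
\end{equation}
\emph{In an uninvadable population each camp has share at most $(1-\gamma)/2$.
Two camps of this size form in the uninvadable mixture of a share $1-\gamma$ of KN with $p=1/2$ and a share $\gamma$ of Scoring.}

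The sign of $g_{\text{All-D}}$ changes at Eq.~(\ref{eq:old}).
Hence the region where the two groups resist other action rules is exactly the region where SS invades them.

(III) \emph{The maximum of $F$ over uninvadable populations is}
\begin{equation}
F^*=\begin{cases}
\dfrac{(1-\gamma)(3+\gamma^2)}{2(3-\gamma^2)}, & 0<\gamma\le 1/3,\\[3mm]
\dfrac{(1-\gamma)(2+\gamma)}{4+\gamma}, & 1/3\le\gamma\le\gamma_0,\\[3mm]
\dfrac{1-\gamma^2}{3-\gamma^2}, & \gamma_0\le\gamma<1,
\end{cases}\label{eq:Fstar}
\end{equation}
\emph{where $\gamma_0=0.521\ldots$ solves $\gamma(1+\gamma)(2+\gamma)=2$.
It is attained by a single norm under which at most four groups form spontaneously.}
TABLE~\ref{examples} defines these norms.

(IV) \emph{Suppose that, in the limit, two random players differ with positive probability on whether to help a random third player.
Then some mutant norm has a positive gain at every share $0<\epsilon<1$.
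Consequently, every neutrally stable population has $F=0$.}

\begin{table}[t]
\caption{
Norms attaining Eq.~(\ref{eq:Fstar}), with $P=(1+\gamma)/2$ and $L=(1-\gamma)/2$.
The vector $w$ lists the shares of the groups.
A state $S$ is the set of groups that help a player, and $x$ is their total share.
A donor who takes action $C$ or $D$ toward that player gets the state $SC$ or $SD$.
The pair $(i,j)$ is $(1,2)$ or $(2,1)$.
The last column is proportional to the stationary probability of the row.
}
\label{examples}
\begin{ruledtabular}
\begin{tabular}{ccccc}
$S$&$x$&$SC$&$SD$&weight\\ \hline
\multicolumn{5}{l}{$\gamma\le1/3$:\quad $w=(L-\gamma,\ L-\gamma,\ \gamma,\ 2\gamma)$}\\
$\{i,4\}$&$P$&$\{i,4\}$&$\{j,3\}$&$1-L(L-\gamma)$\\
$\{i,3\}$&$L$&$\{i,3,4\}$&$\{j,4\}$&$L$\\
$\{i,3,4\}$&$P+\gamma$&$\{i,4\}$&$\{j,3\}$&$L^2$\\ \hline
\multicolumn{5}{l}{$1/3\le\gamma\le\gamma_0$:\quad $w=(1-\gamma,\ \gamma-L,\ L)$}\\
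$\{1,2\}$&$P$&$\{1,2\}$&$\{3\}$&$2+\gamma$\\
$\{3\}$&$L$&$\{1,2,3\}$&$\{1\}$&$1$\\
$\{1\}$&$1-\gamma$&$\{1,2\}$&$\{3\}$&$P$\\
$\{1,2,3\}$&$1$&$\{1,2\}$&$\{3\}$&$L$\\ \hline
\multicolumn{5}{l}{$\gamma\ge\gamma_0$:\quad $w=(L,\ L,\ L,\ \gamma-L)$}\\
$\{i,3,4\}$&$P$&$\{i,3,4\}$&$\{j\}$&$1-2L^2$\\
$\{i\}$&$L$&$\{i,4\}$&$\emptyset$&$L$\\
$\{i,4\}$&$\gamma$&$\{i,3,4\}$&$\{j\}$&$L^2$\\
$\emptyset$&$0$&$\{1,3,4\}$&$\{1,3,4\}$&$LP$\\
\end{tabular}
\end{ruledtabular}
\end{table}

The derivation starts by reducing the opinion matrix to a finite Markov chain, similar to the one used for noisy binary opinions in Ref.~\cite{Fujimoto-Ohtsuki}.
The \emph{state} $s$ of a player lists the opinion that each class holds of that player.
Until the founders merge, classes are taken with respect to the player's own founder.
All players start in the same state $s_0$, in which each class holds the opinion that defines it.
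A donor who takes action $a$ toward a recipient in state $s$ gets a state $sa$ that depends on nothing else.
Let $x_i(s)$ be the fraction of group $i$ that helps state $s$, and put
\begin{equation}
x(s)=\sum_iw_ix_i(s),\qquad \Delta(s)=x(sC)-x(sD).
\end{equation}
Consider the chain that starts at $s_0$ and moves from $s$ to $sC$ with probability $x(s)$, and to $sD$ otherwise.
Let $\pi$ be its time-averaged limiting distribution, which is stationary, and write $\langle\cdot\rangle$ for the mean under $\pi$.

We claim that, in the limit, the last recipient of a player has state distribution $\pi$, independently of the player's class.
Take a random player at round $t$, pass to the recipient of that player's last donation, and continue backward in time to the founder.
Read forward, the players met form a stationary random walk on the complete graph.
Its number of steps is binomial with parameters $t-1$ and $1/N$.
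The walk is independent of the classes, because initial opinions are independent of the matching and have the same law for every founder.
Given the class sizes $N_k$, the class and the state along the walk form a Markov chain, in which class $k'$ follows class $k$ with probability $(N_{k'}-\delta_{kk'})/(N-1)$.

As $t\to\infty$, the binomial average of the powers of its transition matrix tends to their time average.
For a finite chain this limit is continuous in the transition probabilities as long as the set of possible transitions is fixed, since it is found from nonsingular linear equations.
That set is fixed once all $N_k\ge2$, and the fractions $N_k/N$ converge by the law of large numbers.
Successive classes are therefore independent in the limit, which proves the claim.

It follows that
\begin{equation}
K_{ji}=\big\langle x_i(s)x_j(sC)+[1-x_i(s)]x_j(sD)\big\rangle.\label{eq:K}
\end{equation}
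By stationarity, $\sum_{i,j}w_iw_jK_{ji}=\langle x\rangle$.
The opinions of a rare mutant can be appended to the state without changing $x$.
If a fraction $y(s)$ of the mutants help state $s$, their payoff from acting once and receiving once is $\langle b\,x(sD)+y(b\Delta-c)\rangle$.
Their gain is thus
\begin{equation}
g=\big\langle (y-x)(b\Delta-c)\big\rangle.\label{eq:gain}
\end{equation}

Any function $y$ from resident states to $[0,1]$ is realized by a mutant norm.
Its opinions are pairs $(s,\theta)$, initially $(s_0,\theta)$ with $\theta$ uniform in $(0,1)$.
It assesses by $(s,\theta)\mapsto(sa,\theta)$ and helps when $\theta<y(s)$.
Only the position of $\theta$ among the values of $y$ matters, so finitely many opinions suffice.

From now on we consider only states with $\pi(s)>0$, and call such a state \emph{disputed} if $0<x(s)<1$.
A mutant can deviate in either direction at a single disputed state.
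Hence an uninvadable population satisfies
\begin{equation}
\Delta(s)=\gamma\quad\text{at every disputed state}.\label{eq:indiff}
\end{equation}
Conversely, Eq.~(\ref{eq:gain}) shows that a population is uninvadable if it satisfies Eq.~(\ref{eq:indiff}), has $\Delta\ge\gamma$ where $x=1$, and has $\Delta\le\gamma$ where $x=0$.
This kind of indifference is familiar from belief-free equilibria~\cite{Takahashi} and from Generous Scoring~\cite{Schmid}.

Statement (I) is now short.
Equation~(\ref{eq:K}) gives $K_{ii}\le\langle x_i(s)+x_i(sD)\rangle$, and so $F\le\langle x(sD)\rangle$.
All-D therefore earns at least $bF$.
Since $K_{ii}\le1$, the residents earn $(b-c)\langle x\rangle\le(b-c)(1-F)$.
Thus $bF\le(b-c)(1-F)$, which is (I).

We turn to (II).
If some members of camp $i$ take action $a$ at state $s$, Eq.~(\ref{eq:K}) forces $x_i(sa)=1$ and $x_j(sa)=0$ for every other camp $j$.
So two camps never use the same action at the same state.
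There are then exactly two camps, and at each state all of one camp help while all of the other refuse.
We say that the helping camp owns the state.
The new state of a donor in a camp is owned by that camp, so each camp owns some state.
If camp $i$ owns $s$, then it owns $sC$, and the other camp $j$ owns $sD$.
Hence $s$ is disputed and $\Delta(s)\le1-2w_j$.
In an uninvadable population, Eq.~(\ref{eq:indiff}) now gives $w_j\le(1-\gamma)/2$.

In the mixture of KN and Scoring, the two KN classes always hold opposite opinions.
A KN donor is judged good by their own class and bad by the other, so these classes are camps.
Moreover, $x(sD)=(1-\gamma)/2$ and $x(sC)=x(sD)+\gamma$ for every $s$.
The mixture is therefore uninvadable.

Suppose next that the camps cover the population.
With probability $p$ a state is owned by the first camp, and then $x=p$ and $\Delta=p-q$.
Otherwise $x=q$ and $\Delta=q-p$.
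Let $u$ and $v$ be the conditional means of $y$ in these two cases.
Equation~(\ref{eq:gain}) becomes
\begin{equation}
\begin{split}
g={}&p(u-p)[b(p-q)-c]\\
&-q(v-q)[b(p-q)+c].
\end{split}
\end{equation}
For All-D we have $u=v=0$.
For SS we have $y(sC)=1$ and $y(sD)=1-y(s)$, so stationarity gives $u=p+q(1-v)$ and $v=q+p(1-u)$.
The solution is $(u,v)=(p,q)/(1-pq)$.
Substitution gives Eq.~(\ref{eq:SS}) and completes (II).

For (III), put $d_i=x_i(sC)-x_i(sD)\in[-1,1]$.
Equation~(\ref{eq:K}) gives
\begin{equation}
F=\Big\langle\sum_iw_ix_id_i-x\Delta\Big\rangle.
\end{equation}
The averaged quantity vanishes at undisputed states.
At a disputed state of an uninvadable population, $\sum_iw_id_i=\gamma$.
There $\sum_iw_ix_id_i$ is at most $x$.
It also equals $\gamma-\sum_iw_i(1-x_i)d_i$, which is at most $\gamma+1-x$.
Therefore
\begin{equation}
\begin{split}
F&\le\langle\phi(x)\rangle,\\
\phi(x)&=\min\{(1-\gamma)x,\ (1+\gamma)(1-x)\}.
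\end{split}\label{eq:phi}
\end{equation}
Equality holds if, at each disputed state, either $d_i=1$ for all groups with $x_i>0$ or $d_i=-1$ for all groups with $x_i<1$.
The function $\phi$ peaks at $P=(1+\gamma)/2$.
We also write $L=P-\gamma=1-P$ and $M=1-\gamma$.

Each part of TABLE~\ref{examples} defines a norm with opinions $(i,S)$, where $i$ is a group label.
The initial label is drawn from $w$, and the initial $S$ is any one fixed state of that part.
The assessment rule is $(i,S)\mapsto(i,Sa)$, and a donor helps when $i\in S$.
The classes of this norm are the listed groups, so nobody belongs to a group in advance.
Every row has $\Delta=\gamma$, except the row with $x=0$, where $\Delta=0$.
The population is thus uninvadable.
Every disputed row also meets the condition for equality in Eq.~(\ref{eq:phi}).
The rows form an irreducible chain with the listed stationary weights, whose sums are $(3-\gamma^2)/2$, $4+\gamma$, and $(3-\gamma^2)/2$.
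Averaging $\phi$ with these weights gives Eq.~(\ref{eq:Fstar}).

It remains to show that Eq.~(\ref{eq:indiff}) implies $\langle\phi\rangle\le F^*$, however many states there are.
We use a potential function, as in average-reward dynamic programming~\cite{Puterman}.
Let $\Lambda(0)=\Lambda(1)=0$, and let $\Lambda$ be a minimum of nonnegative affine functions on $(0,1)$.
Put $f=F^*$ and
\begin{equation}
\ell(x)=f-\phi(x)+\Lambda(x).
\end{equation}
Then $\ell$ is concave on $[0,P]$ and on $[P,1]$, and $\ell(0)=\ell(1)=f$.
We will choose $\Lambda$ so that $\ell(P)=0$, which makes $\ell\ge0$, and so that
\begin{equation}
x\,\ell(\tau+\gamma)+(1-x)\,\ell(\tau)\ \ge\ \Lambda(x)\label{eq:cert}
\end{equation}
for $0<x<1$ and $0\le\tau\le M$.
At a disputed state, with $\tau=x(sD)$, the left side is the expected value of $\ell$ after one step.
At an undisputed state that expected value is at least $0=\Lambda$.
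Stationarity then gives $\langle\ell\rangle\ge\langle\Lambda\rangle$, that is, $\langle\phi\rangle\le f$.
By concavity in $\tau$, it suffices to check Eq.~(\ref{eq:cert}) at $\tau=0,L,M$, and also at $\tau=P$ when $\gamma<1/3$.

First let $\gamma\le1/3$, and measure $f$, $\phi$, $\Lambda$, and $\ell$ in units of $1/(3-\gamma^2)$.
Then $f=L(3+\gamma^2)$.
Take $\Lambda=\min\{(1-x)\lambda,\ x\mu\}$ with
\[
\lambda=\gamma(1-\gamma)(3+\gamma),\qquad \mu=\gamma(3+\gamma^2).
\]
We have $\lambda\le\mu\le f$ and $L\mu\le P\lambda$.
So $\Lambda=(1-x)\lambda$ on $[P,1]$ and $\Lambda(L)=L\mu$.
Substitution gives $\ell(P)=0$, $\ell(L)=\lambda$, and $\ell(P+\gamma)=\mu$.
The left side of Eq.~(\ref{eq:cert}) equals $(1-x)\lambda$ at $\tau=L$ and $x\mu$ at $\tau=P$.
It is at least $(1-x)f$ at $\tau=0$ and at least $xf$ at $\tau=M$.
All four are at least $\Lambda(x)$.

For $\gamma\ge1/3$ we use the three lines
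\begin{gather*}
U=(1-x)\lambda,\qquad V=xf+(1-x)\mu,\\
W=x\nu+(1-x)f,
\end{gather*}
with new constants $\lambda,\mu,\nu$.
Suppose that $\ell(P)=0$ and
\begin{equation}
\ell(L)\ge\lambda,\qquad \ell(M)\ge\mu,\qquad \ell(\gamma)\ge\nu.\label{eq:three}
\end{equation}
Then the left side of Eq.~(\ref{eq:cert}) is at least $U$, $V$, and $W$ at $\tau=L$, $M$, and $0$, respectively.

Let $1/3\le\gamma\le\gamma_0$, and use the unit $1/(4+\gamma)$, so that $f=(1-\gamma)(2+\gamma)$.
Take
\[
\lambda=\gamma(3+\gamma),\quad \mu=2(3\gamma-1),\quad \nu=2(1-\gamma).
\]
Then
\begin{align*}
V-U&=(1-\gamma)(4x-2+\gamma),\\
W-U&=2[1-\gamma-(1-x)\gamma(1+\gamma)],\\
W(L)-V(L)&=2-\gamma(1+\gamma)(2+\gamma)\ge0.
\end{align*}
Since $\gamma<0.53$, the lowest line is $V$ at $x=L$, and it is $U$ at $x=M$ and $x=P$.
These values give $\ell(P)=0$, $\ell(L)=\lambda$, and $\ell(M)=\mu$ for both of the following choices of $\Lambda$.
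If $\gamma\ge2/5$, take $\Lambda=\min\{U,V,W\}$.
Then $U$ is also lowest at $x=\gamma$, which gives $\ell(\gamma)=\nu$.
If $\gamma<2/5$, take $\Lambda=\min\{U,V\}$.
Then $f-\lambda=2(1-2\gamma-\gamma^2)>0$, so at $\tau=0$ the left side of Eq.~(\ref{eq:cert}) is at least $(1-x)f\ge U$.

Finally let $\gamma\ge\gamma_0$, and use the unit $(1-\gamma)/(3-\gamma^2)$, so that $f=1+\gamma$.
Take $\Lambda=\min\{U,V,W\}$ with
\begin{gather*}
\lambda=(1+\gamma)^2,\qquad \nu=(1-\gamma)(2+\gamma),\\
\mu=\min\{f,\ (2+\gamma)(3\gamma-1)\}.
\end{gather*}
Since $\mu,\nu\le f$, the difference $V-W$ is nondecreasing in $x$.
At $x=L$ it equals $L(f-\nu)$ if $\mu=f$, and $\gamma(1+\gamma)(2+\gamma)-2$ otherwise.
Hence $V\ge W$ on $[L,1]$.
Also $W-U=2x-\gamma(1+\gamma)$, so the lowest line is $W$ at $x=L$, and it is $U$ at $x=\gamma$ and $x=P$.
Substitution gives $\ell(P)=0$, $\ell(L)=\lambda$, $\ell(\gamma)=\nu$, and
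\[
\ell(M)=\min\{(2+\gamma)(3\gamma-1),\ 2\gamma f\}\ge\mu.
\]
Thus Eq.~(\ref{eq:three}) holds, and (III) is proved.

For (IV) we exploit indifference, in the spirit of arguments by Selten~\cite{Selten} and Heller~\cite{Heller} for other games.
Let the mutant keep track of $\sigma=(s,n)$, where the counter $n$ starts at zero and a donor gets the recipient's counter plus one, modulo three.
Let $y=x+z$, where $z(\sigma)$ is small and vanishes except at disputed states.
With a share $\epsilon$ of mutants, the chain is driven by $x+\epsilon z$.
Its possible transitions are unchanged, so its limiting distribution $\pi_\epsilon$ has the same support for all $\epsilon\in[0,1)$.
The gain is
\begin{equation}
\sum_\sigma\pi_\epsilon(\sigma)z(\sigma)\big\{b\Delta(s)-c+\epsilon b[z(\sigma C)-z(\sigma D)]\big\}.\label{eq:second}
\end{equation}

If $\Delta\ne\gamma$ at some disputed $\sigma$, let $z$ be nonzero only there, with the sign of $\Delta-\gamma$.
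Because the counter advances, $z(\sigma C)=z(\sigma D)=0$, and the gain is positive.

Otherwise Eq.~(\ref{eq:indiff}) holds.
By the hypothesis of (IV) there is a disputed $\sigma$.
Since $0<\Delta<1$ there, its two successors are distinct and at least one of them, $\sigma a$, is disputed.
For small $\eta>0$, set $z(\sigma)=\eta$, and set $z(\sigma a)=\eta$ if $a=C$ and $z(\sigma a)=-\eta$ if $a=D$.
Let $z$ vanish elsewhere.
These mutants take action $a$ a little more often and reward it a little more often.
The successors of $\sigma a$ carry the third value of the counter, so $z$ vanishes on them.
Equation~(\ref{eq:second}) reduces to $\epsilon b\eta^2\pi_\epsilon(\sigma)>0$.
A neutrally stable population therefore has no disputed state, and so $F=0$.
This proves (IV).

Our results show that it is favoritism, and not cooperation, that second-order norms fail to stabilize.
In a population of SS, the first act of help toward a state leads to $x=1$, and only $x=0$ or $x=1$ can follow.
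We have $\Delta=1$ where $x=1$ and $\Delta=0$ where $x=0$.
Both incentives are strict and survive a small share of any mutant, so SS is neutrally stable with full cooperation.
Groups are different because a second-order observer must read membership anew from each action.
Whoever acts like a member of a group is treated like one.

The scope of the bounds should be kept in mind.
We have not treated errors or partial observation.
The mutants in (I) and in Eq.~(\ref{eq:SS}) are among the binary strategies of Ref.~\cite{Oishi}, whereas those used for the other bounds may have more opinions than the residents.
The restriction to second order is essential.
Under the rule called judging, which also uses the previous opinion of the donor, every partition into exclusive groups is stationary~\cite{Bae}.
There a bad player who never helps stays bad, so a given partition can have any number of camps and still deny all help to All-D.

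In conclusion, for finite second-order norms under complete and error-free observation, the maximal favoritism is $(b-c)/(2b-c)$ against All-D, $F^*$ against all rare mutants, and zero under neutral stability.
At $b/c=2$ these values are $1/3$, $5/18$, and $0$.
A neutrally stable division into groups needs an ingredient outside this model, such as memory of who the donor was.

\begin{thebibliography}{99}
\bibitem{Nowak-Sigmund} M. A. Nowak and K. Sigmund, Nature \textbf{393}, 573 (1998).
\bibitem{Kandori} M. Kandori, Rev. Econ. Stud. \textbf{59}, 63 (1992).
\bibitem{Ohtsuki-Iwasa} H. Ohtsuki and Y. Iwasa, J. Theor. Biol. \textbf{231}, 107 (2004).
\bibitem{Masuda} N. Masuda, J. Theor. Biol. \textbf{311}, 8 (2012).
\bibitem{Nakamura-Masuda} M. Nakamura and N. Masuda, BMC Evol. Biol. \textbf{12}, 213 (2012).
\bibitem{Oishi} K. Oishi, T. Shimada, and N. Ito, Phys. Rev. E \textbf{87}, 030801(R) (2013).
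\bibitem{Uchida-Sasaki} S. Uchida and T. Sasaki, Chaos Solitons Fractals \textbf{56}, 175 (2013).
\bibitem{Fujimoto-Ohtsuki} Y. Fujimoto and H. Ohtsuki, Proc. Natl. Acad. Sci. USA \textbf{120}, e2300544120 (2023).
\bibitem{Murase-Hilbe} Y. Murase and C. Hilbe, Proc. Natl. Acad. Sci. USA \textbf{121}, e2406885121 (2024).
\bibitem{Maynard-Smith} J. Maynard Smith, \emph{Evolution and the Theory of Games} (Cambridge University Press, 1982).
\bibitem{Takahashi} S. Takahashi, J. Econ. Theory \textbf{145}, 42 (2010).
\bibitem{Schmid} L. Schmid, K. Chatterjee, C. Hilbe, and M. A. Nowak, Nat. Hum. Behav. \textbf{5}, 1292 (2021).
\bibitem{Puterman} M. L. Puterman, \emph{Markov Decision Processes} (Wiley, 1994).
\bibitem{Selten} R. Selten, J. Theor. Biol. \textbf{84}, 93 (1980).
\bibitem{Heller} Y. Heller, J. Econ. Theory \textbf{168}, 261 (2017).
\bibitem{Bae} M. Bae, T. Shimada, and S. K. Baek, arXiv:2501.05824.
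\end{thebibliography}
\end{document}
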